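# A short convergence proof for the Kalman particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman particle filter of He, Khedher and Spreij approximates the posterior distribution of the static parameters of a linear Gaussian or affine state space model. Their main theorem bounds its $L^p$ error by a multiple of $N^{-1/2}+\delta^{1/2}$, where $N$ is the number of particles and $\delta$ is the largest time step. We give a short, self-contained proof. It follows a single scalar average through the algorithm and never estimates the distance between the inner filters and the exact filter. The proof also improves $\delta^{1/2}$ to $\delta$ and needs no continuity assumption on the exact filter.

*keywords:* affine process, Kalman filter, particle filter, jittering, backward likelihood, posterior distribution

## 1 Introduction

This section recalls the convergence problem and earlier work on it, explains where our argument is simpler, and fixes the notation.

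### 1.1 Problem description and background

Nested filters estimate the static parameter of a state space model in two layers. The outer layer is a population of parameter values, which are perturbed ("jittered"), weighted and resampled. Each value carries an inner filter for the state, and this filter supplies its weight. Crisan and Míguez [3] proved $L^p$ convergence when the inner filters are particle filters. Pérez-Vieites, Mariño and Míguez [10] allowed Gaussian inner filters and showed convergence to a limit that is in general biased.

He, Khedher and Spreij [7] use Kalman filters in the inner layer. For linear Gaussian models and a class of affine diffusions, their Theorem 5.9 gives the error bound $c_kN^{-1/2}+d_k\delta^{1/2}$ after $k$ fixed observations. (All numbered references to [7] are to the arXiv version of May 2019.) Their proof follows the pattern of [3]. It propagates two estimates, one for the parameter distribution and one for the worst error among the inner filters. It uses five lemmas, two of which defer to arguments in [3], and it treats the time discretization by a pathwise comparison with truncation.

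More recent work concerns long time horizons. Chen, Gerber, Andrieu and Douc [2] prove consistency for models with artificial parameter dynamics. Del Moral and Gerber [5] obtain time-uniform perturbation bounds for Feynman–Kac models, including linearized Kalman filters and Euler schemes. These results have different hypotheses and are not used here.

### 1.2 Contribution

We prove Theorem 5.9 of [7], with $\delta$ in place of $\delta^{1/2}$. Two observations shorten the argument.

First, we score each particle by the test function times the likelihood of the observations *still to come*, integrated against the particle's own inner filter. The normalizing constant of the inner update is exactly the weight of the particle, so the two cancel at resampling. The accuracy of the inner filter therefore plays no role, and only the average score has to be controlled.

Second, the likelihood of the remaining observations can be taken from a simpler model. Over one step, the diffusion and its approximations all differ from a constant process by $O(\delta)$ on smooth test functions. We therefore use the model with constant state, where this likelihood is an explicit Gaussian density. One application of Itô's formula then replaces the pathwise comparison.

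The ingredients are classical. The likelihood of future observations is the backward function of hidden Markov models [1]. Transporting a test function with it is the Feynman–Kac semigroup method [4, Chapter 7]. Estimating a weak error step by step against a smooth backward function is the method of Talay and Tubaro [11]. Our contribution is to apply these ideas to the pair (parameter, inner filter), with the reference model just described. Apart from Itô's formula and the inequalities of Gronwall, Jensen and Hoeffding, everything is proved below.

### 1.3 Organization of the paper

Section 2 describes the models and their filters. Section 3 states the algorithm and the assumption on the jittering. Section 4 contains the whole proof, and Section 5 concludes.

### 1.4 Notation

We write $(g,m)=\int g\,\mathrm dm$, $y_{j:k}=(y_j,\dots,y_k)$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The Euclidean norm of a vector or matrix is $\|\cdot\|$. The Gaussian distribution with mean $b$ and covariance $P$ is $N(b,P)$, and its density is $N(\,\cdot\,;b,P)$.

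## 2 Set up and background on filters

We recall the setting of [7] and write the exact and approximate filters in a common form.

### 2.1 State space models

The parameter $\theta$ has prior $\mu_0$ on a compact set $D$. The initial state $x_0\in\mathbb R^d$ has a Gaussian, possibly degenerate, distribution $\Gamma_0$. As in the proof of [7, Theorem 5.9], $\Gamma_0$ does not depend on $\theta$ and also initializes the inner filters. The observations are

$$y_j=H_jx_j+H_j^0+v_j,\qquad v_j\sim N(0,R_j).$$

The state follows one of two models, and all noise terms are independent of each other and of $x_0$.

**(L) Linear Gaussian model.** Here $x_j=F_jx_{j-1}+F_j^0+u_j$ with $u_j\sim N(0,Q_j)$. Nothing is discretized, and we put $\delta=0$.

**(A) Affine model.** Here $x_j$ is the value at time $t_j$ of the solution of

$$\mathrm dx_t=A(\beta-x_t)\,\mathrm dt+\sigma(x_t)\,\mathrm dW_t,\qquad \sigma(x)=\Sigma+\tilde\Sigma\sqrt{\max(x^{(1)},0)},$$

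with $A$ diagonal, and $\delta=\max_j(t_j-t_{j-1})$. The positive part changes nothing on the state space of the affine process. It makes the equation meaningful for a Gaussian initial value.

Fix $k$ and the data $y_{1:k}$. Let $\xi(\theta)$ be the vector of the entries of all the coefficient matrices and vectors above, up to time $k$. In [7] these entries are either coordinates of $\theta$ or, for yield curves, values of solutions of Riccati equations, which depend smoothly on $\theta$. The $R_j$ are positive definite. By compactness of $D$, the map $\xi$ is then Lipschitz and there is a constant $\Lambda$ such that

$$\|\xi(\theta)\|\le\Lambda,\qquad R_j\ge\Lambda^{-1}I\qquad(\theta\in D,\ j\le k).\tag{2.1}$$

Section 4 uses only (2.1) and the measurability of $\xi$.

### 2.2 Bayesian filter and Kalman filter

A filter step consists of a prediction and an update. Let $m$ be a distribution on $\mathbb R^d$ with finite second moment. In case (L), the prediction $T_j^\theta m$ is the law of $x_j$ when $x_{j-1}\sim m$. In case (A), it is the law of $X_{t_j}$, where

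$$\mathrm dX_t=A(\beta-X_t)\,\mathrm dt+\sigma(Z_t)\,\mathrm dW_t,\qquad X_{t_{j-1}}\sim m,\tag{2.2}$$

for one of the following choices of $Z$.

1. $Z_t=X_t$. This is the exact prediction.
2. $Z_t=X_{t_{j-1}}$. This is the approximation [7, (4.8)], for which the weights in [7] are written.
3. $Z_t$ is the mean of $m$. This is the usual quasi-likelihood Kalman prediction, compare [6].

Choice 2 is Gaussian only conditionally on $X_{t_{j-1}}$, whereas choice 3 maps Gaussian laws to Gaussian laws. Either may be regarded as the inner filter of [7], and our proof covers both.

Put $l_j^\theta(x)=N(y_j;H_jx+H_j^0,R_j)$. The weight $w_j^\theta(m)$ and the updated measure $U_j^\theta m$ are defined by

$$w_j^\theta(m)=(l_j^\theta,T_j^\theta m),\qquad w_j^\theta(m)\,(g,U_j^\theta m)=(g\,l_j^\theta,T_j^\theta m).\tag{2.3}$$

Running the filter with a fixed parameter gives

$$\hat\Gamma_0^\theta=\Gamma_0,\qquad \hat\Gamma_j^\theta=U_j^\theta\hat\Gamma_{j-1}^\theta,\qquad \hat L_j(\theta)=\prod_{s=1}^jw_s^\theta(\hat\Gamma_{s-1}^\theta),$$

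with $\hat L_0=1$. For the exact prediction, $\hat L_k$ is the true likelihood $L_k(\theta)=p(y_{1:k}\mid\theta)$. The posterior $\mu_k$ of the parameter is given by

$$(f,\mu_k)=\frac{(fL_k,\mu_0)}{(L_k,\mu_0)}.\tag{2.4}$$

## 3 Kalman particle filter

We restate [7, Algorithm 4.3] in this notation. A particle is a pair $(\theta,m)$. When $m$ is Gaussian, it is stored through its mean and covariance.

**Algorithm 3.1.**

*Initialization.* Draw $\theta_0^1,\dots,\theta_0^N$ independently from $\mu_0$ and put $m_0^i=\Gamma_0$.

*Recursion.* For $j=1,\dots,k$:

1. *Jittering.* Draw $\tilde\theta^i\sim\kappa_j^N(\cdot\mid\theta_{j-1}^i)$, independently given the past, where $\kappa_j^N$ is a Markov kernel on $D$. In the non-recursive phase, rerun the inner filter: $\tilde m^i=\hat\Gamma_{j-1}^{\tilde\theta^i}$. In the recursive phase, keep it: $\tilde m^i=m_{j-1}^i$.
2. *Update.* Compute $w^i=w_j^{\tilde\theta^i}(\tilde m^i)$ and $\hat m^i=U_j^{\tilde\theta^i}\tilde m^i$.
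3. *Resampling.* Draw $N$ pairs $(\theta_j^i,m_j^i)$ independently from the pairs $(\tilde\theta^r,\hat m^r)$, with probabilities proportional to $w^r$.

The output $\mu_k^N$ is the empirical distribution of $\theta_k^1,\dots,\theta_k^N$.

The kernels and the time of the switch between the phases may depend on the past of the whole population. The non-recursive phase comes first and is never resumed. Hence $m_{j-1}^i=\hat\Gamma_{j-1}^{\theta_{j-1}^i}$ whenever step $j$ is non-recursive.

For a bounded measurable function $f$ on $D$, put

$$\rho(\theta,\theta')=|f(\theta)-f(\theta')|+\|\xi(\theta)-\xi(\theta')\|.$$

**Assumption 3.2.** There is a constant $e$, independent of $N$ and $\delta$, such that almost surely

$$\int\rho(\theta,\theta')\,\kappa_j^N(\mathrm d\theta\mid\theta')\le\frac e{\sqrt N}\qquad(\theta'\in D,\ j\le k).$$

**Remark 3.3.** This follows from [7, Assumption 4.1], a condition that goes back to [3]. The first inequality there bounds $\int|g(\theta)-g(\theta')|\,\kappa_j^N(\mathrm d\theta\mid\theta')$ by a multiple of $N^{-1/2}$ for bounded $g$. Apply it to $f$ and to the finitely many coordinates of $\xi$. If that inequality is read as a condition on $f$ alone, use the second one for the Lipschitz map $\xi$. It gives the same bound for $\int\|\theta-\theta'\|\,\kappa_j^N(\mathrm d\theta\mid\theta')$.

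For Lipschitz $f$ and $\xi$, Assumption 3.2 admits Gaussian perturbations with covariance $O(1/N)$, followed by a nearest-point projection on $D$. Indeed, the projection at most doubles the distance to $\theta'$. As in [7], the assumption concerns both phases, so the kernel of Liu and West [9] with a fixed discount factor is in general not covered.

## 4 Convergence analysis

We first bound the inner filters, then treat the update and the jittering, and finally prove the theorem.

Fix $p\ge1$ and a bounded measurable $f$. The letter $C$ denotes positive constants that depend only on $k$, $p$, $y_{1:k}$, $\Gamma_0$, $\Lambda$, $e$, $\|f\|_\infty$ and the dimensions. We write $O(\delta)$ for a quantity bounded in absolute value by $C\delta$. The three lemmas assume $\delta\le1$ and hold for every choice of prediction, **including the exact one**.

### 4.1 Bounds on the inner filter

Let $\mathcal M_0=\{\Gamma_0\}$ and $\mathcal M_j=\{U_j^\theta m:\theta\in D,\ m\in\mathcal M_{j-1}\}$. The set $\mathcal M_j$ contains every measure that an inner filter can reach in $j$ steps.

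**Lemma 4.1.** *For $1\le j\le k$, $\theta\in D$ and $m\in\mathcal M_{j-1}$,*

$$(\|x\|^2,m)\le C,\qquad C^{-1}\le w_j^\theta(m)\le C.$$

*In case (A), the processes in (2.2) satisfy $\mathbb E\|X_t\|^2+\mathbb E\|Z_t\|^2\le C$ on $[t_{j-1},t_j]$.*

*Proof.* We use induction on $j$. Suppose $(\|x\|^2,m)\le C$, which is true for $m=\Gamma_0$.

In case (A) we have $\|\sigma(z)\|^2\le C(1+\|z\|^2)$ and $\mathbb E\|Z_t\|^2\le\mathbb E\|X_t\|^2+(\|x\|^2,m)$. The Itô isometry, with the usual localization, gives $\mathbb E\|X_t\|^2\le C+C\int_{t_{j-1}}^t\mathbb E\|X_s\|^2\,\mathrm ds$, and Gronwall's inequality yields the last assertion. In particular $(\|x\|^2,T_j^\theta m)\le C$. In case (L) this bound is immediate.

By (2.1), $\exp(-C(1+\|x\|^2))\le l_j^\theta(x)\le C$. Jensen's inequality now gives $C^{-1}\le w_j^\theta(m)\le C$. Therefore $U_j^\theta m\le C\,T_j^\theta m$ as measures, so $(\|x\|^2,U_j^\theta m)\le C$. ∎

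### 4.2 Update

We introduce a *reference model*. In case (L) it is the model itself. In case (A) it has the same observation equation and a constant state, $x_j=x_{j-1}$. In both cases it is linear and Gaussian.

Let $h_j^\theta(x)$ be the density of $y_{j+1:k}$ given $x_j=x$ in the reference model, with $h_k^\theta=1$. Thus

$$h_{j-1}^\theta(x)=\begin{cases}\mathbb E\big[(l_j^\theta h_j^\theta)(F_jx+F_j^0+u_j)\big]&\text{in case (L)},\\[2pt] l_j^\theta(x)\,h_j^\theta(x)&\text{in case (A)}.\end{cases}\tag{4.1}$$

For $j<k$ we have $h_j^\theta(x)=N(y_{j+1:k}-Gx-b;0,P)$, where $G$, $b$ and $P$ are polynomials in $\xi(\theta)$. The covariance $P$ dominates that of the observation noise, so $\Lambda^{-1}I\le P\le CI$. On the convex set of pairs $(z,P)$ with $P$ in this range, $N(z;0,P)$ and its derivatives of order at most two are bounded. Each of them is dominated by a polynomial in $\|z\|$ times $\exp(-\|z\|^2/C)$. The chain rule and the mean value theorem therefore give

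$$|h_j^\theta|+\|\nabla h_j^\theta\|+\|\nabla^2h_j^\theta\|\le C,\qquad |h_j^\theta(x)-h_j^{\theta'}(x)|\le C(1+\|x\|)\,\|\xi(\theta)-\xi(\theta')\|.\tag{4.2}$$

The next lemma contains the cancellation on which the proof rests.

**Lemma 4.2.** *For $1\le j\le k$, $\theta\in D$ and $m\in\mathcal M_{j-1}$,*

$$w_j^\theta(m)\,(h_j^\theta,U_j^\theta m)=(h_{j-1}^\theta,m)+O(\delta).\tag{4.3}$$

*Consequently, for $0\le j\le k$,*

$$\hat L_j(\theta)\,(h_j^\theta,\hat\Gamma_j^\theta)=\hat L_k(\theta)+O(\delta).\tag{4.4}$$

*Proof.* By (2.3), the left side of (4.3) is $(l_j^\theta h_j^\theta,T_j^\theta m)$. In case (L) this equals $(h_{j-1}^\theta,m)$ by (4.1). In case (A) it equals $(h,T_j^\theta m)$ with $h=h_{j-1}^\theta$, and Itô's formula gives

$$(h,T_j^\theta m)-(h,m)=\mathbb E\int_{t_{j-1}}^{t_j}\Big[\nabla h(X_t)^\top A(\beta-X_t)+\tfrac12\operatorname{tr}\big(\sigma(Z_t)\sigma(Z_t)^\top\nabla^2h(X_t)\big)\Big]\mathrm dt=O(\delta).$$

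Here (4.2) and Lemma 4.1 bound the integrand in $L^1$ and show that the stochastic integral has mean zero.

Now take $m=\hat\Gamma_{j-1}^\theta$ in (4.3) and multiply by $\hat L_{j-1}(\theta)\le C$. This shows that the left side of (4.4) changes by $O(\delta)$ from $j-1$ to $j$. At $j=k$ it equals $\hat L_k(\theta)$. ∎

### 4.3 Jittering

The two cases of the following lemma correspond to the two phases of the algorithm.

**Lemma 4.3.** *Let $0\le j<k$ and $\theta,\theta'\in D$. Suppose that either $m=m'\in\mathcal M_j$, or $m=\hat\Gamma_j^\theta$ and $m'=\hat\Gamma_j^{\theta'}$. Then*

$$|(h_j^\theta,m)-(h_j^{\theta'},m')|\le C\big(\|\xi(\theta)-\xi(\theta')\|+\delta\big).$$

*Proof.* The first case follows by integrating the second bound in (4.2) and using Lemma 4.1.

For the second case, combine the first case and (4.4), both at $j=0$. This gives

$$|\hat L_k(\theta)-\hat L_k(\theta')|\le C\big(\|\xi(\theta)-\xi(\theta')\|+\delta\big).$$

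The horizon $k$ was arbitrary, so $\hat L_j$ satisfies the same bound. By Lemma 4.1, both $\hat L_j$ and $\hat L_k$ lie in $[C^{-1},C]$, so their quotient satisfies it too. Finally, $(h_j^\theta,\hat\Gamma_j^\theta)=\hat L_k(\theta)/\hat L_j(\theta)+O(\delta)$ by (4.4). ∎

### 4.4 Convergence of the Kalman particle algorithm

Let $\bar\eta$ be the average of $N$ random variables that are bounded in absolute value by $B$ and independent given a $\sigma$-algebra $\mathcal G$. Hoeffding's inequality [8] states that

$$\mathbb P\big(|\bar\eta-\mathbb E[\bar\eta\mid\mathcal G]|>t\mid\mathcal G\big)\le2\exp\big(-Nt^2/(2B^2)\big).$$

Integrating against $pt^{p-1}\,\mathrm dt$ gives

$$\|\bar\eta-\mathbb E[\bar\eta\mid\mathcal G]\|_p\le CB/\sqrt N.\tag{4.5}$$

**Theorem 4.4.** *Consider model (L) or (A) under (2.1), with $y_{1:k}$ fixed, and run Algorithm 3.1 with any of the predictions of Section 2.2. Let $p\ge1$, let $f$ be bounded and measurable, and let Assumption 3.2 hold. Then*

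$$\|(f,\mu_k^N)-(f,\mu_k)\|_p\le C\Big(\frac1{\sqrt N}+\min(\delta,1)\Big)\le\frac C{\sqrt N}+C\sqrt\delta,$$

*with $C$ independent of $N$ and $\delta$. In particular, Theorem 5.9 of [7] holds.*

*Proof.* The error is at most $2\|f\|_\infty$, so we may assume $\delta\le1$. We may also assume $(f,\mu_k)=0$, because subtracting this constant leaves $\rho$ unchanged and at most doubles $\|f\|_\infty$. Put $\varepsilon=N^{-1/2}+\delta$ and

$$V_j(\theta,m)=f(\theta)\,(h_j^\theta,m),\qquad S_j=\frac1N\sum_{i=1}^NV_j(\theta_j^i,m_j^i).$$

Then $|V_j|\le C$, and $S_k=(f,\mu_k^N)$ is the error to be estimated. We prove $\|S_j\|_p\le C\varepsilon$ by induction on $j$.

*Initialization.* Apply (4.4) with $j=0$ to the exact prediction. Since $h_0^\theta$ does not depend on the choice of prediction, we get $(h_0^\theta,\Gamma_0)=L_k(\theta)+O(\delta)$. By (2.4), $(fL_k,\mu_0)=0$, so $\mathbb ES_0=O(\delta)$. Now (4.5) gives $\|S_0\|_p\le C\varepsilon$.

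*Jittering.* At step $j$, let $\tilde S=\frac1N\sum_iV_{j-1}(\tilde\theta^i,\tilde m^i)$, and let $\mathcal F$ be the history before the jittering. In either phase, Lemma 4.3 gives

$$|V_{j-1}(\tilde\theta^i,\tilde m^i)-V_{j-1}(\theta_{j-1}^i,m_{j-1}^i)|\le C\big(\rho(\tilde\theta^i,\theta_{j-1}^i)+\delta\big).$$

By Assumption 3.2, $|\mathbb E[\tilde S\mid\mathcal F]-S_{j-1}|\le C\varepsilon$. The terms of $\tilde S$ are independent given $\mathcal F$, so (4.5) gives

$$\|\tilde S\|_p\le\|S_{j-1}\|_p+C\varepsilon.$$

*Update and resampling.* Let $\mathcal G$ be the history before the resampling. By (4.3),

$$\mathbb E[S_j\mid\mathcal G]=\frac{\sum_iw^i\,V_j(\tilde\theta^i,\hat m^i)}{\sum_iw^i}=\frac{\tilde S+O(\delta)}{\frac1N\sum_iw^i}.$$

The denominator is at least $C^{-1}$ by Lemma 4.1. The terms of $S_j$ are independent given $\mathcal G$, so (4.5) gives

$$\|S_j\|_p\le C\|\tilde S\|_p+C\varepsilon\le C\|S_{j-1}\|_p+C\varepsilon.$$

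This completes the induction. The last statement of the theorem follows from Remark 3.3. ∎

## 5 Conclusion

The convergence theorem for the Kalman particle filter reduces to the identity (4.3), a Lipschitz bound for a Gaussian density, and an induction on one scalar quantity. The argument covers both phases of the algorithm, adaptive jittering kernels, and both readings of the inner filter. It gives the rate $N^{-1/2}+\delta$ in the affine case and $N^{-1/2}$ in the linear Gaussian case. Assumptions 5.1–5.3 of [7], on the exact filter, the moments and the likelihood, are not invoked. The moment and likelihood bounds that we need are derived in Lemma 4.1.

As in [7], the number $k$ of observations is fixed and the constants depend on it. This is what makes the constant reference state adequate. Neither theorem addresses a fixed time interval on which the number of observations grows as $\delta$ tends to zero.
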